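# Sharp Reliability Bounds for Stochastic Vector Variational Inequality Problems with Independent Criteria

Claude

*Autonomous unpublished manuscript*

This paper studies stochastic vector variational inequality problems (SVVIPs) with $m$ independent criteria on a compact convex subset of $\mathbb R^n$. The criteria are continuous but need not be monotone or identically distributed, and the scalarizing weights may depend on the scenario. Let $p(n,m)$ be the largest number such that every such problem has a deterministic decision that solves it with probability at least $p(n,m)$. We prove two results, with an absolute constant $C$. If $m\ge C(n+1)^3\ln(n+1)$, then $p(n,m)$ is exactly the probability that $m$ uniform draws collect all of $n+1$ coupons. If $\ell=m/(n+1)\ge C$, then $p(n,m)$ lies between $\exp(-(n+1)\ell^4e^{-\ell})$ and $\exp(-(n+1)e^{-m/n})$. Hence, at every fixed confidence level, the number of independent criteria needed to guarantee zero value-at-risk is $n\ln n+O(n\ln\ln n)$. The upper bounds come from an example with strongly monotone affine criteria.

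## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a map $f:X\to\mathbb R^n$, the variational inequality problem asks for $x\in X$ such that
$$(y-x)^Tf(x)\ge0,\quad\forall y\in X.\tag{1}$$
When $f$ depends on random data, the solution moves with the data, and a decision made in advance typically solves (1) with probability zero. This has led to the expected value method [1], the expected residual minimization method [2], and the conditional value-at-risk (CVaR) model [3].

Vector variational inequalities [4] describe equilibria with several criteria. In the stochastic problem, a point $x\in X$ is a solution in the scenario $\xi$ if
$$\big((y-x)^TF_1(x,\xi),\dots,(y-x)^TF_m(x,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in X.\tag{2}$$
For gradients of convex objectives, this is weak Pareto efficiency. Zhao et al. [5] minimized an expected residual for (2). Luo and Zhang [6] minimized the CVaR of a regularized gap function and analyzed the convergence of its approximation problems.

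These models begin with the observation that (2) usually has no almost sure solution. They leave open how low the risk of the best decision actually is. Here the vector problem differs from the scalar one, because its solution sets can have interior points. We therefore consider the *reliability*
$$R(x):=\mathbb P\{x\text{ satisfies (2)}\}.\tag{3}$$

Throughout, $X$ is nonempty, compact and convex, and $F_j(x,\xi)=F_j(x,\xi_j)$ is continuous in $x$ and measurable in $\xi_j$. The variables $\xi_1,\dots,\xi_m$ are **independent**. Some such assumption is necessary, since (2) reduces to (1) when all criteria coincide. Let $p(n,m)$ be the infimum of $\max_{x\in X}R(x)$ over all these problems. Write
$$d:=n+1,\qquad \ell:=\frac md,\qquad c(n,m):=\sum_{i=0}^d(-1)^i\binom di\Big(1-\frac id\Big)^m.\tag{4}$$
Thus $c(n,m)$ is the probability that $m$ uniform draws from $d$ coupons collect every coupon. We prove that, for an absolute constant $C$,
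$$\exp(-d\ell^4e^{-\ell})\le p(n,m)\le \exp(-de^{-m/n})\qquad\text{if }m\ge Cd,\tag{5}$$
$$p(n,m)=c(n,m)\qquad\text{if }m\ge Cd^3\ln d.\tag{6}$$
By (5), the guarantee passes from nearly zero to nearly one within $O(n\ln\ln n)$ of $m=n\ln n$. We do not prove (6) for smaller $m$.

The closest earlier work concerns $F_j(x,\xi_j)=x-\xi_j$ with $\xi_j\in X$, where (2) says that $x\in\operatorname{conv}\{\xi_1,\dots,\xi_m\}$. For $m=n+1$, this is the setting of Bárány's first selection lemma [7]. Gromov [8] and Karasev [9] obtained the probability $1/(n+1)!$, in [9] for different distributions. For a common distribution, Bukh et al. [10] conjectured the value $c(n,n+1)$, and this was recently proved by Norin, as reported in [11].

For probabilities near one, the centerpoint theorem and the bounds of Hayakawa et al. [12] show that $O(n^2)$ identically distributed points suffice. The balancing method of Dutta and Dutta [13] reaches the order $n\ln n$, with a large constant, for samples from one point set. In comparison, (5) identifies the sharp threshold and (6) the exact optimal probability, for a fixed number of nonlinear criteria with arbitrary individual distributions.

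Our proof of (5) uses a parametric form of localization, a method developed by Lovász and Simonovits [14] and used by Gromov [15] for waist inequalities. Localizing by affine tilts is an idea of Eldan [16]. Lemma 4 below adapts the capacity idea of Gurvits [17], and Lemma 5 uses Jensen's inequality at the barycenter, as in Fradelizi [18]. The proof of (6) uses the simplex-like structure of halfspaces of nearly extremal mass, of the kind studied by Magazinov and Pór [19], and a Helly argument from scenario optimization [20].

The paper is arranged as follows. Section 2 collects known facts. Section 3 relates reliability to the CVaR model and reduces the problem to finite distributions. Sections 4 and 5 prove the lower bounds in (5) and (6). Section 6 gives the matching example, and Section 7 concludes.

## 2. Preliminaries

**Definition 1** (see [21]). A finite measure $\nu$ on a Euclidean space is *log-concave* if $\nu(sA+(1-s)B)\ge\nu(A)^s\nu(B)^{1-s}$ for compact sets $A,B$ and $0<s<1$. Its *dimension* is that of the affine hull of its support.

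**Lemma 1** (see [21]). *A probability measure is log-concave if and only if it has a log-concave density on the affine hull of its support. Affine images and weak limits of log-concave probability measures are log-concave.*

Let $\Lambda:=\{\lambda\in\mathbb R_+^m:\sum_j\lambda_j=1\}$.

**Lemma 2** (see [22, 23]). *Problem (1) has a solution if $X$ is nonempty, compact and convex and $f$ is continuous. For fixed $\xi$, a point satisfies (2) if and only if it solves (1) with $f=\sum_j\lambda_jF_j(\cdot,\xi)$ for some $\lambda\in\Lambda$.*

The *join* of disjoint nonempty finite sets is the simplicial complex whose faces contain at most one element of each set.

**Lemma 3** (see [24]). *A join of at least $n+1$ sets is $(n-1)$-connected, and a join in which one set is a singleton is contractible. In both cases, the $n$-skeleton is $(n-1)$-connected.*

## 3. The Reliability Model and Its Approximation Problems

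The regularized gap function [25] leads to the loss
$$g(x,\xi):=\min_{\lambda\in\Lambda}\max_{y\in X}\Big\{(x-y)^T\sum_{j=1}^m\lambda_jF_j(x,\xi_j)-\frac12\|x-y\|^2\Big\}.\tag{7}$$
It is nonnegative and, by Lemma 2, vanishes exactly when (2) holds. Thus, for $0<\alpha<1$, its value-at-risk $\operatorname{VaR}_\alpha$ is zero if and only if $R(x)\ge\alpha$. If all $\|F_j\|\le M$, then $g\le M^2/2$. Taking $u=0$ in the formula $\operatorname{CVaR}_\alpha=\min_u\{u+\mathbb E[g-u]_+/(1-\alpha)\}$ of [26] gives
$$\operatorname{CVaR}_\alpha(g(x,\cdot))\le\frac{M^2(1-R(x))}{2(1-\alpha)}.\tag{8}$$

**Remark 1.** The model in [6] fixes $\lambda$ before $\xi$ is observed, which is more restrictive than (2). For example, let $X=[-3,3]$, $F_1=x-\xi_1$ and $F_2=x+\xi_2$, with $\xi_1,\xi_2$ uniform on $[1,2]$. Then $R(0)=1$, but each fixed pair $(x,\lambda)$ solves the scalarized problem with probability zero. Our results concern (2) and the loss (7).

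Draw $k$ independent copies $\xi_j^1,\dots,\xi_j^k$ of each $\xi_j$. The sample average approximation of the reliability model is
$$\max_{x\in X}R_k(x),\qquad R_k(x):=\frac1{k^m}\sum_{i_1,\dots,i_m=1}^k\mathbf 1\{x\text{ satisfies (2) at }(\xi_1^{i_1},\dots,\xi_m^{i_m})\}.\tag{9}$$

**Theorem 1.** *The functions $R$ and $R_k$ attain their maxima. With probability one, $\max R_k\to\max R$, and every accumulation point of optimal solutions of (9) maximizes $R$.*

*Proof.* Regard $F_j(\cdot,\xi_j)$ as a random element of the separable space $C(X,\mathbb R^n)$. The set of tuples $(x,f_1,\dots,f_m)$ satisfying (2) is closed. Hence $R$ and $R_k$ are upper semicontinuous.

With probability one, the $m$ empirical distributions converge weakly. If $x^k\to\bar x$ along a subsequence, the portmanteau theorem then gives $\limsup R_k(x^k)\le R(\bar x)$ along that subsequence.

Fix a maximizer $x^*$ of $R$. Changing one observation changes $R_k(x^*)$ by at most $1/k$. The bounded differences inequality and the Borel–Cantelli lemma give $R_k(x^*)\to R(x^*)$ with probability one. Since optimal solutions satisfy $R_k(x^k)\ge R_k(x^*)$ and $X$ is compact, the conclusions follow. ∎

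It therefore suffices to prove lower bounds for finite distributions. In Sections 4 and 5, $V$ is a disjoint union of finite *blocks* $V_1,\dots,V_m$. Each $v\in V$ carries a continuous map $F_v$, and $\mu_j$ is a probability measure with support $V_j$. The *sample* $S$ consists of one independent draw from each $\mu_j$, and $S_I$ denotes its part in the blocks indexed by $I$.

For $x,y\in X$, call
$$H(x,y):=\{v\in V:(y-x)^TF_v(x)\ge0\}\tag{10}$$
a *veto set at $x$*. A subset of $V$ is *blocking at $x$* if it meets every veto set at $x$. Then $R(x)$ is the probability that $S$ is blocking at $x$. We use two elementary facts.

(B1) Every blocking set contains a blocking set with at most $d$ elements. This is Helly's theorem for the convex sets $\{y\in X:(y-x)^TF_v(x)<0\}$.

(B2) For fixed $x,y$, we have $H(z,y)\subseteq H(x,y)$ for all $z$ near $x$. There are finitely many veto sets. Hence, for all $z$ near $x$, each veto set at $x$ contains a veto set at $z$, and each set blocking at $z$ is blocking at $x$.

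## 4. The Threshold Number of Criteria

We first prove three lemmas on log-concave probability measures. The barycenter and covariance matrix of such a measure are denoted by $b$ and $\Sigma$.

**Lemma 4.** *Let $\nu$ be a log-concave probability measure with compact support in $\mathbb R_+^V$. Suppose that $a>0$ and $b_v\le a$ for all $v\in B\subseteq V$. Then, for $t\ge4a$,*
$$\nu\{\tau:\tau_v\le t\text{ for all }v\in B\}\ge\exp(-3|B|e^{-t/a}).\tag{11}$$

*Proof.* Let $C_t$ be the set in (11). For $\theta$ parallel to the affine hull of the support, put
$$Z(\theta,t):=\int_{C_t}e^{\theta^T(\tau-b)}\,d\nu(\tau),\qquad z(t):=\min_\theta Z(\theta,t).$$
The point $b$ lies in the relative interior of $C_{4a}\cap\operatorname{supp}\nu$. Hence the minimum is attained, and the minimizers are bounded uniformly in $t\ge4a$. Each $Z(\theta,\cdot)$ is positive and log-concave on $(a,\infty)$, so $z$ is continuous. Moreover, $z(t)\le\nu(C_t)$, and $z(t)=1$ for large $t$ by Jensen's inequality.

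Fix $t$ and a minimizer $\theta$. The probability measure proportional to $\mathbf 1_{C_t}e^{\theta^T\tau}\nu$ has barycenter $b$. Its marginal in a coordinate $v\in B$ is either a point mass below $t$ or has a log-concave density $f_v$ on $[0,t]$ with mean at most $a$. In the first case, set $f_v(t-):=0$.

Put $u:=t/a\ge4$, and let $f$ be the density on $[0,t]$ proportional to $e^{-(u-1)s/t}$. Its mean is
$$t\Big(\frac1{u-1}-\frac1{e^{u-1}-1}\Big)\ge a,$$
because $e^{u-1}-1\ge u(u-1)$. Suppose that $f_v(t-)>f(t)$. Since $f_v/f$ is log-concave, $\{f_v>f\}$ is then an interval ending at $t$. So $f_v$ has a larger mean than $f$, a contradiction. Therefore
$$f_v(t-)\le f(t)\le\frac1{a(e^{u-1}-1)}\le\frac3ae^{-t/a}.$$

The upper right derivative of $\ln z$ at $t$ is at most the right derivative of $\ln Z(\theta,\cdot)$. By concavity, this is at most the left derivative, which is at most $\sum_{v\in B}f_v(t-)$. Integrating from $t$ to infinity gives $-\ln z(t)\le3|B|e^{-t/a}$. ∎

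**Lemma 5.** *Let $\nu$ be a compactly supported log-concave probability measure of dimension at most $d$. For $0<s<1$ and bounded measurable $\psi$,*
$$\int e^{\psi}\,d\nu\ge(1-s)^d\exp\Big(\int\psi\big(sb+(1-s)\tau\big)\,d\nu(\tau)\Big).\tag{12}$$

*Proof.* Let $\rho$ be the density of $\nu$ on its affine hull, and put $T\tau:=sb+(1-s)\tau$. A change of variables and log-concavity give
$$\int e^\psi d\nu\ge(1-s)^d\int e^{\psi(T\tau)}\Big(\frac{\rho(b)}{\rho(\tau)}\Big)^sd\nu(\tau).$$
Now apply Jensen's inequality to the exponential, and use $\int\ln\rho\,d\nu\le\ln\rho(b)$. ∎

The next lemma makes a measure nearly $d$-dimensional, continuously in the decision, without appreciably increasing two integrals.

**Lemma 6.** *Let $\nu_0$ have a log-concave probability density on a cube $K\subset\mathbb R^V$. Let $\Psi_1(x,\cdot)$ and $\Psi_2(x,\cdot)$ be bounded measurable functions on $K$ that depend continuously on $x\in X$ in the supremum norm. For every $\varepsilon>0$, there are log-concave probability measures $\nu_x$ on $K$, continuous in $x$ in total variation, such that, for all $x$,*
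$$\int\Psi_i(x,\cdot)\,d\nu_x\le\int\Psi_i(x,\cdot)\,d\nu_0+\varepsilon,\qquad i=1,2,\tag{13}$$
*and every principal submatrix of order $n+2$ of the covariance of $\nu_x$ has least eigenvalue at most $\varepsilon$.*

*Proof.* We begin with an observation. Given continuous $g_1,g_2:X\to\mathbb R^{n+2}$ and $\zeta>0$, there is a continuous unit vector $u(x)$ with
$$u(x)^Tg_i(x)\le\zeta,\qquad i=1,2.\tag{14}$$
Indeed, approximate $(g_1,g_2)$ by a smooth map on $\mathbb R^n$. The linearly dependent pairs form a smooth image of an $(n+3)$-dimensional manifold in $\mathbb R^{2n+4}$. Since $n+(n+3)<2n+4$, a generic small constant perturbation gives a pair $(\tilde g_1,\tilde g_2)$ that is independent everywhere. The normalization of $-\tilde g_1/\|\tilde g_1\|-\tilde g_2/\|\tilde g_2\|$ has negative inner product with both vectors, which proves (14).

For $J\subseteq V$ with $|J|=n+2$, define
$$h_J(\Sigma):=\frac1{\operatorname{tr}\Sigma_J^{-1}}=\min_{\operatorname{tr}Y=1}\operatorname{tr}(Y^T\Sigma_JY).$$
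On positive definite matrices, $h_J$ is smooth, concave and nondecreasing. It lies between $\lambda_{\min}(\Sigma_J)/(n+2)$ and $\lambda_{\min}(\Sigma_J)$. Let $\Delta:=\operatorname{diam}K$, $s:=1/(2\Delta)$ and $\eta:=\varepsilon/(2\Delta^2)$. For numbers $M_J\ge0$, consider the potential
$$\Phi(x,\nu):=\int\Psi_1(x,\cdot)\,d\nu+\eta\operatorname{tr}\Sigma+\sum_JM_Jh_J(\Sigma).$$

For a unit vector $u$ supported on $J$, the tilt $\nu^u:=(1+su^T(\tau-b))\nu$ again has a log-concave probability density. Its covariance is $\Sigma+L(u)-s^2\Sigma uu^T\Sigma$, where $L$ is linear. Since $\|\Sigma u\|\ge u^T\Sigma u\ge h_J(\Sigma)$, concavity and monotonicity give
$$\Phi(x,\nu^u)\le\Phi(x,\nu)+u^Tg_1-\eta s^2h_J(\Sigma)^2.\tag{15}$$
The integral of $\Psi_2$ changes by exactly $u^Tg_2$. Here $g_1,g_2\in\mathbb R^J$ are continuous in $x$ whenever $\nu=\nu_x$ is.

Start from $\nu_x=\nu_0$ and $M_J=0$. Make $k$ rounds through all the sets $J$, and put $\gamma:=k^{-2/3}$. At the step for $J$, increase $M_J$ by $\gamma$ and then tilt by a vector satisfying (14) with $\zeta=\gamma^2$. By (15), this step increases the potential by at most
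$$\gamma h_J+\gamma^2-\eta s^2h_J^2\le\gamma^2\Big(1+\frac1{4\eta s^2}\Big).$$
It increases the integral of $\Psi_2$ by at most $\gamma^2$.

Both total increases are $O(k^{-1/3})$, uniformly in $x$. Since $\eta\operatorname{tr}\Sigma\le\varepsilon/2$, (13) holds for large $k$. The final potential is bounded and $M_J=k^{1/3}$, so the final values of $h_J$ tend to zero uniformly in $x$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, if $\ell=m/d\ge C$, every SVVIP satisfying the assumptions of Section 1 has a point $x\in X$ with*
$$R(x)\ge p_0:=\exp(-d\ell^4e^{-\ell}).\tag{16}$$

*Proof.* By Theorem 1, we may assume that the distributions are finite. Suppose that $\max R<p_0$. We construct a continuous scalarization whose variational inequality has no solution.

Call a subset of $V$ *rainbow* if it has at most one element in each block. Let $\nu^*$ be the law of independent exponential variables $\tau_v$, where $v\in V_j$ has rate $\mu_j(v)$. Put $S(\tau):=\{v:\tau_v\le1\}$.

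*Step 1: the first integral.* Let $\mathcal A_x$ be the family of sets containing a rainbow set that is blocking at $x$. We claim that
$$\nu^*\{S(\tau)\in\mathcal A_x\}\le R(x).\tag{17}$$
To see this, replace $S(\tau)\cap V_j$ by one draw from $\mu_j$, one block at a time. Given the other blocks, either the event already holds, or it holds exactly when block $j$ supplies an element of some set $G\subseteq V_j$. The replacement raises the probability of the latter from $1-e^{-\mu_j(G)}$ to $\mu_j(G)$. This proves (17).

By (B2), there are a finite partition of unity $(\chi_i)$ on $X$ and points $x_i$ such that $\mathcal A_x\subseteq\mathcal A_{x_i}$ whenever $\chi_i(x)>0$. The function $\Psi_1(x,\tau):=\sum_i\chi_i(x)\mathbf 1\{S(\tau)\in\mathcal A_{x_i}\}$ satisfies
$$\Psi_1(x,\tau)\ge\mathbf 1\{S(\tau)\in\mathcal A_x\},\qquad\int\Psi_1(x,\cdot)\,d\nu^*\le\max R<p_0.\tag{18}$$

*Step 2: the second integral.* Set
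$$a:=\frac1{\ell-4\ln\ell+3},\quad a':=\frac1{\ell-4\ln\ell+2},\quad t:=\frac a\ell\Big(1-\frac1\ell\Big),\quad L:=\frac{3\ln\ell}\ell.$$
Call $b\in\mathbb R^V$ *admissible* if at least one of the following holds:

(i) at least $d$ blocks contain an element $v$ with $b_v<a$;

(ii) some block contains an element $v$ with $b_v<a$, while all its other elements $w$ have $b_w>a'$.

Admissibility is an open condition.

Let $I_j$ be the event that some $v\in V_j$ has $\tau_v\le t$ while all other $w\in V_j$ have $\tau_w\ge L$. Put $\Psi_2:=\ell^{-\sum_j\mathbf 1_{I_j}}$. The events $I_j$ are closed, so $\Psi_2$ is lower semicontinuous. Since $t<L$,
$$\nu^*(I_j)=\sum_{v\in V_j}(1-e^{-\mu_j(v)t})e^{-(1-\mu_j(v))L}\ge te^{-L}.$$
Independence gives, with absolute implied constants,
$$-\ln\int\Psi_2\,d\nu^*\ge mte^{-L}\Big(1-\frac1\ell\Big)=\frac d\ell\Big(1+\frac{\ln\ell}\ell+O\Big(\frac1\ell\Big)\Big).\tag{19}$$

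Now let $\nu$ be a compactly supported log-concave probability measure on $\mathbb R_+^V$, of dimension at most $d$, whose barycenter $b$ is not admissible. Let $\nu'$ be its image under $\tau\mapsto b/\ell+(1-1/\ell)\tau$. This measure is log-concave and also has barycenter $b$.

If $b_v\ge a$ throughout $V_j$, then $\nu'(I_j)=0$, since $a/\ell>t$. There are at most $n$ other blocks, because (i) fails. Each of them contains two elements with means at most $a'$, because (ii) fails. On $I_j$, one of these two coordinates is at least $L$. Applying Lemma 4 to single coordinates, with thresholds increasing to $L$, gives $\nu'(I_j)\le6e^{-L/a'}=O(\ell^{-3})$. By Lemma 5,
$$-\ln\int\Psi_2\,d\nu\le-d\ln\Big(1-\frac1\ell\Big)+O\Big(\frac{d\ln\ell}{\ell^3}\Big)=\frac d\ell\Big(1+O\Big(\frac1\ell\Big)\Big).\tag{20}$$

Put $\beta:=\exp\big(-\frac d\ell(1+\frac{\ln\ell}{2\ell})\big)$. If $C$ is large, (19) and (20) show that every such $\nu$ satisfies
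$$\int\Psi_2\,d\nu^*<\beta<\int\Psi_2\,d\nu.\tag{21}$$

*Step 3: localization.* Let $\nu_0$ be $\nu^*$ conditioned on a cube $K=[0,r]^V$. Take $r$ so large that $\max_x\int\Psi_1d\nu_0<p_0$ and $\int\Psi_2d\nu_0<\beta$.

We claim that, for small $\varepsilon$, a log-concave probability measure on $K$ has an admissible barycenter if it satisfies $\int\Psi_2d\nu\le\beta$ and the eigenvalue condition of Lemma 6. Otherwise, take a weak limit of counterexamples with $\varepsilon\to0$. The limit is log-concave, and its barycenter is not admissible. All principal minors of order $n+2$ of its covariance vanish, so its dimension is at most $d$. Lower semicontinuity gives $\int\Psi_2d\nu\le\beta$, contrary to (21).

Lemma 6 and (18) now yield measures $\nu_x$ with continuous admissible barycenters $b(x)$ and
$$\nu_x\{S(\tau)\in\mathcal A_x\}<p_0.$$
If $|B|\le d$ and $b_v(x)\le a'$ on $B$, then Lemma 4 gives $\nu_x\{B\subseteq S(\tau)\}\ge\exp(-3de^{-1/a'})\ge p_0$. Consequently,
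$$\text{no rainbow set }B\subseteq\{v:b_v(x)\le a'\}\text{ with }|B|\le d\text{ is blocking at }x.\tag{22}$$

*Step 4: a continuous scalarization.* Extend $b$ to a cube containing $X$ by composing it with the projection onto $X$. Triangulate this cube so that each $b_v$ varies by less than $a'-a$ on every simplex. For a closed simplex $\sigma$, put
$$W_\sigma:=\{v:b_v(x)<a\text{ for some }x\in\sigma\}.$$
These sets increase with $\sigma$. For every $x\in\sigma$,
$$\{v:b_v(x)<a\}\subseteq W_\sigma\subseteq\{v:b_v(x)<a'\}.$$
By admissibility, $W_\sigma$ either meets at least $n+1$ blocks or meets some block in exactly one element. By Lemma 3, the complex $\mathcal K_\sigma$ of rainbow subsets of $W_\sigma$ with at most $d$ elements is $(n-1)$-connected.

We can therefore construct, one skeleton at a time, a continuous map $w$ from the cube to the probability simplex on $V$ such that $w(\sigma)\subseteq|\mathcal K_\sigma|$ for all $\sigma$. By (22), the support of $w(x)$ is not blocking at $x$ for any $x\in X$.

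On the other hand, Lemma 2 gives $x\in X$ with
$$(y-x)^T\sum_vw_v(x)F_v(x)\ge0,\qquad\forall y\in X.$$
For this $x$, the support of $w(x)$ meets every veto set. This contradiction proves the theorem. ∎

## 5. The Exact Optimal Reliability

We continue with finite distributions. Put
$$\mu:=\frac1m\sum_j\mu_j,\qquad q:=\Big(1-\frac1d\Big)^m,\qquad\delta:=\frac1{8d^2},\qquad\varepsilon:=m^{-19d}.$$
Assume that $m\ge Cd^3\ln d$, with $C$ large enough that $m\delta\ge21d\ln m$. Call $H\subseteq V$ *light* if $\mu(H)\le1/d+\delta$, and *heavy* otherwise.

For a nonempty set $A$ that is not blocking at $x$, let $y(A)$ be the unique minimizer over $X$ of
$$\max_{v\in A}(y-x)^TF_v(x)+\|y-x\|^2.\tag{23}$$
The minimum is negative, so $A$ misses $H(x,y(A))$. Call the sample *exceptional at $x$* if it is not blocking and $H(x,y(S))$ is heavy. A nonblocking sample that is not exceptional misses a light veto set.

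**Lemma 7.** *If $H$ is heavy and $|I|\le2d$, then*
$$\prod_{j\notin I}(1-\mu_j(H))\le m^{-d}\varepsilon q.\tag{24}$$
*If $|I|\le d$, then $\mathbb P\{S\text{ is exceptional at }x\mid S_I\}\le\varepsilon q$.*

*Proof.* For (24), we may take $|I|=2d$. By the arithmetic–geometric mean inequality, the product is at most
$$\Big(\frac{m(1-1/d-\delta)}{m-2d}\Big)^{m-2d}\le(3e)^{2d}e^{-m\delta}q\le m^{-20d}q.$$

Apply Helly's theorem to the strict sublevel sets, at the optimal value, of the individual functions in (23). It shows that a nonblocking sample has $y(S)=y(S_J)$ for some $J$ with $|J|=d$. For each $J$, condition on $S_{I\cup J}$ and apply (24) to $H(x,y(S_J))$. There are at most $m^d$ choices of $J$. ∎

Call $x$ *regular with respect to $E_1,\dots,E_d$* if these subsets of $V$ are disjoint, each has $\mu(E_i)\ge1/d-n\delta$, and the following conditions hold.

(R1) Every veto set at $x$ contains some $E_i$.

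(R2) If $H_1,\dots,H_d$ are light veto sets at $x$ with $H_i\supseteq E_i$, then $\bigcup_iH_i=V$.

The union of two of the $E_i$ is heavy. Hence a light veto set at a regular point contains exactly one $E_i$, and we call $i$ its *class*. Two light veto sets of the same class intersect in mass at least $7/(8d)$. Two of different classes intersect in mass at most $2d\delta=1/(4d)$.

Say that $H$ and $H'$ are *close* if $\mu(H\cap H')>1/(2d)$. At a regular point, two light veto sets are thus close exactly when they have the same class. At any point $x$, define the *core* of a light veto set $H$ as the intersection of $H$ with all light veto sets at $x$ that are close to it.

**Lemma 8.** *Suppose that $z\in\operatorname{conv}\{y_1,\dots,y_r\}$, where $r\le d$, all $y_i\in X$, and all $H(z,y_i)$ are light. Then $r=d$, and $z$ is regular with respect to some sets $E_i\subseteq H(z,y_i)$.*

*Proof.* Whenever $z$ is a convex combination of some points, their veto sets at $z$ cover $V$. Since $n$ light sets cannot cover $V$, we have $r=d$. For the same reason, Carathéodory's theorem shows that the $y_i$ form a simplex with $z$ in its interior.

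Put $E_i:=V\setminus\bigcup_{k\ne i}H(z,y_k)$. These sets are disjoint, lie in $H(z,y_i)$, and have the required masses. For every $y\in X$, there is an index $i$ such that
$$z-y=\sum_{k\ne i}\beta_k(y_k-z),\qquad\beta_k\ge0.\tag{25}$$
Then $E_i\subseteq H(z,y)$, which proves (R1).

Equation (25) also shows that $z$ stays in the convex hull when $y_i$ is replaced by $y$. Thus any $H(z,y_i)$ can be replaced by any light veto set close to it without losing the hypothesis of the lemma. Making these replacements one index at a time proves (R2). ∎

The next lemma is the main step.

**Lemma 9.** *If $x$ is regular and every core at $x$ has $\mu$-mass at least $1/d$, then $R(x)\ge c(n,m)$.*

*Proof.* Suppose that $R(x)<c(n,m)$.

*Step 1: every block is nearly uniform on the cores.* If class $i$ is nonempty, let $T_i\supseteq E_i$ be its core and put $\pi_i:=\prod_j(1-\mu_j(T_i))$. Otherwise put $\pi_i:=0$. The arithmetic–geometric mean inequality gives $\pi_i\le q$. By Lemma 7 and Bonferroni's inequality,
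$$\sum_i\pi_i+\varepsilon q\ge1-R(x)>1-c(n,m)\ge dq-d^2(1-2/d)^m\ge(d-\varepsilon)q.$$
Therefore
$$\pi_i\ge(1-2\varepsilon)q,\qquad i=1,\dots,d.\tag{26}$$
In particular, all classes are nonempty. By (R2), the cores cover $V$. Choose a partition $Q_1,\dots,Q_d$ of $V$ with $E_i\subseteq Q_i\subseteq T_i$.

For fixed $i$, the numbers $z_j:=(1-\mu_j(T_i))/(1-1/d)$ lie in $(0,2]$. They satisfy $\sum_j(z_j-1)\le0$ and $\sum_j\ln z_j\ge-3\varepsilon$. Since $\ln z\le(z-1)-(z-1)^2/4$ on $(0,2]$, we obtain
$$|\mu_j(T_i)-1/d|\le\sqrt{12\varepsilon}\le m^{-9d}.$$
Define $s_j\in\mathbb R^d$ by $s_{ji}:=\mu_j(Q_i)-1/d$. Since $\sum_i\mu_j(T_i\setminus Q_i)=\sum_i\mu_j(T_i)-1$, it follows that
$$\omega:=\max_{i,j}\mu_j(T_i\setminus Q_i)\le m^{-8d},\qquad\sigma:=\max_j\|s_j\|_1\le m^{-7d}.\tag{27}$$

Let $\mathcal M$ be the event that $S$ misses some $Q_i$. Let $\gamma$ be the probability that $\mathcal M$ occurs and $S$ is blocking. Let $\gamma'$ be the probability that $\mathcal M$ does not occur and $S$ is not blocking. Then
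$$1-R(x)=\mathbb P(\mathcal M)-\gamma+\gamma'.\tag{28}$$

*Step 2: $\gamma\ge\omega q/2$.* We may assume that $\omega>0$. Take $i,j$ attaining $\omega$, and condition on a draw from block $j$ that lies in $T_i\setminus Q_i$. The sample then misses $Q_i$ with probability at least $\pi_i$.

If the sample is not blocking, then either it is exceptional or it misses some $T_k$ with $k\ne i$. In the latter case, a sample missing $Q_i$ misses the heavy set $E_i\cup E_k$. Lemma 7 and (26) give
$$\gamma\ge\omega(\pi_i-2\varepsilon q)\ge\omega q/2.\tag{29}$$

*Step 3: $\gamma'\le\gamma/2$.* Call a set *deficient* if it is blocking and misses some $Q_i$. For all $I$ and $i$, independence gives
$$\mathbb P\{S_I\text{ is blocking and misses }Q_i\}\,\pi_i\le\gamma.$$
By (B1) and (26),
$$\mathbb P\{S\text{ contains a deficient set}\}\le2dm^d\gamma/q.\tag{30}$$

A *transversal* consists of one element from each $Q_i$. We claim that if a blocking set $A$ contains no deficient set, then every transversal in $A$ is blocking.

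Indeed, such an $A$ meets every $Q_i$. For each $i$, the set $A\setminus Q_i$ is not blocking, so there is $y_i\in X$ with $(y_i-x)^TF_v(x)<0$ on $A\setminus Q_i$. Consider any nontrivial linear dependence $\sum_i\beta_i(y_i-x)=0$.

If the coefficients have both signs, put
$$e:=\sum_{\beta_i>0}\beta_i(y_i-x)=\sum_{\beta_i<0}|\beta_i|(y_i-x).$$
For $v\in A\cap Q_i$, one of these sums omits $i$, so $e^TF_v(x)<0$. As $x+te\in X$ for small $t>0$, this contradicts the assumption that $A$ is blocking. If the nonzero coefficients have one sign and some $\beta_i=0$, pairing the dependence with $F_v(x)$ for $v\in A\cap Q_i$ again gives a contradiction.

Hence the dependence is unique up to scale and has positive coefficients. So the $y_i$ form a simplex with $x$ in its interior. As in (25), every veto set at $x$ contains some $A\cap Q_i$, and the claim follows.

Now fix $I$ with $|I|=d$, and let $\alpha_I$ be the probability that $S_I$ is a nonblocking transversal. The other draws meet all the $E_i$ with probability at least $1-d\exp(d-7m/(8d))\ge1/2$. In that case $S$ is blocking by (R1). The claim and (30) give $\alpha_I\le4dm^d\gamma/q$.

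A sample counted in $\gamma'$ contains a nonblocking transversal. It also meets every core, so it is exceptional. By Lemma 7,
$$\gamma'\le\sum_{|I|=d}\alpha_I\,\varepsilon q\le4dm^{2d}\varepsilon\gamma\le\gamma/2.\tag{31}$$

*Step 4: $\mathbb P(\mathcal M)\le1-c(n,m)+\gamma/2$.* The probability $\mathbb P(\mathcal M)$ is affine in each $s_j$. Expand it at $s_1=\dots=s_m=0$. The constant term is $1-c(n,m)$. The linear terms vanish by symmetry, since $\sum_is_{ji}=0$.

To find the term in $s_j$ and $s_k$, let $U$ be the set of indices missed by the other $m-2$ uniform draws. The case $U=\{i\}$ contributes $s_{ji}s_{ki}$. The case $U=\{i,i'\}$ contributes $-s_{ji}s_{ki'}-s_{ji'}s_{ki}$. All other cases contribute zero. The term is therefore $\kappa s_j^Ts_k$, where
$$\kappa:=\mathbb P\{U=\{1\}\}+\mathbb P\{U=\{1,2\}\}\in[q/2,\,4q].$$

A term involving $r\ge3$ blocks has absolute value at most $\sigma^rd(1-1/d)^{m-r}\le dq(2\sigma)^r$. Consequently,
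$$\mathbb P(\mathcal M)\le1-c(n,m)+\frac\kappa2\Big\|\sum_js_j\Big\|^2-\frac\kappa2\sum_j\|s_j\|^2+16dqm^3\sigma^3.$$
The subtracted term is at least $q\sigma^2/(4d)$, so by (27) it absorbs the last term.

Since $\mu(T_i)\ge1/d$, every coordinate of $\sum_js_j$ is at least $-m\omega$. These coordinates sum to zero, so $\|\sum_js_j\|\le2dm\omega$. By (27) and (29),
$$\mathbb P(\mathcal M)-(1-c(n,m))\le8d^2m^2\omega^2q\le\omega q/4\le\gamma/2.$$
Together with (28) and (31), this gives $R(x)\ge c(n,m)$, a contradiction. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, if $m\ge Cd^3\ln d$, every SVVIP satisfying the assumptions of Section 1 has a point $x\in X$ with $R(x)\ge c(n,m)$.*

*Proof.* By Theorem 1, we may assume that the distributions are finite. Suppose that $R(x)<c(n,m)$ for all $x$. Then each $x$ has a light veto set, since otherwise Lemma 7 gives $1-R(x)\le\varepsilon q<q\le1-c(n,m)$.

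For each $x$, choose $y_x$ so that $H(x,y_x)$ is light and has a core of least mass. By (B2), there is an open neighborhood $U_x$ of $x$ such that, for $z\in U_x$, we have $H(z,y_x)\subseteq H(x,y_x)$ and every veto set at $x$ contains a veto set at $z$.

Take a finite partition of unity $(\chi_x)$ subordinate to these neighborhoods. By Brouwer's theorem, the map $z\mapsto\sum_x\chi_x(z)y_x$ has a fixed point $z$. Carathéodory's theorem and Lemma 8 give points $x_1,\dots,x_d$ with $z\in U_{x_i}$ such that $z$ is regular with respect to sets $E_i\subseteq H(z,y_{x_i})$.

A light veto set at $x_i$ contains a light veto set at $z$, and both contain the same $E_k$. It follows that each $x_i$ is regular with respect to $E_1,\dots,E_d$. Moreover, $H(x_i,y_{x_i})$ has class $i$. By Lemma 9 and the choice of $y_{x_i}$, its core has mass less than $1/d$.

Some $v\in V$ therefore lies outside all $d$ of these cores. For each $i$, there is a light veto set of class $i$ at $x_i$ that omits $v$, and hence also one at $z$. This contradicts (R2) at $z$. ∎

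## 6. An Extremal Example

The following example is a continuous version of the stretched construction of Bukh et al. [10].

**Example 1.** Fix $\eta>0$. Choose $1=K_0<K_1<\dots<K_n$ such that $\ln(8nK_{i-1})/\ln K_i\le\eta/n$. Set
$$X:=\prod_{i=1}^n[1,K_i],\qquad F_j(x,\xi_j):=x-\xi_j.\tag{32}$$
Here the $\xi_j$ are independent copies of $(K_1^{U_1},\dots,K_n^{U_n})$, with $U_1,\dots,U_n$ independent and uniform on $[0,1]$. By Lemma 2, $x$ satisfies (2) exactly when $x\in\operatorname{conv}\{\xi_1,\dots,\xi_m\}$.

**Theorem 4.** *In Example 1, $R(x)\le c(n,m)+m\eta$ for every $x\in X$. Hence, for all $n,m\ge1$,*
$$p(n,m)\le c(n,m)\le\exp(-de^{-m/n}).\tag{33}$$

*Proof.* Fix $x$. For $w\in X$, put $r_i:=w_i/x_i\in(0,K_i]$. Call $w$ *ordinary* if, for every $i$, either $r_i\le1/2$ or $r_i\ge4nK_{i-1}$. Each $\xi_j$ is ordinary with probability at least $1-\eta$. The *type* of $w$ is the largest $i$ with $r_i\ge4nK_{i-1}$, or $0$ if there is none.

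Consider the affine functions
$$h_0(w):=n-\sum_kr_k,\qquad h_i(w):=r_i-1-\frac1{2n}\sum_{k>i}(r_k-1),\quad1\le i\le n.$$
They vanish at $x$. We check that $h_i(w)<0$ for every ordinary $w$ whose type is not $i$.

- If $i=0$, then some $r_k\ge4n$, so $h_0(w)<0$.
- If the type is less than $i$, then $h_i(w)\le-\frac12+\frac{n-1}{2n}<0$.
- If the type is $k>i\ge1$, then $r_i\le K_{k-1}$, so $h_i(w)\le K_{k-1}-1-2K_{k-1}+\frac12<0$.

Thus an ordinary sample whose convex hull contains $x$ must include all $d$ types.

The probability of collecting all types is largest when they are equally likely. Indeed, given that $k\ge1$ draws fall in two specified types with relative probabilities $s$ and $1-s$, both types occur with probability $1-s^k-(1-s)^k$, which is largest at $s=1/2$. This proves $R(x)\le c(n,m)+m\eta$.

Finally, occupancy numbers are negatively associated [27], so $c(n,m)\le(1-(1-1/d)^m)^d$. Since $1-1/d\ge e^{-1/n}$, (33) follows. ∎

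Theorems 2–4 prove (5) and (6). Both statements remain true if the infimum defining $p(n,m)$ is restricted to identically distributed, strongly monotone affine criteria.

**Corollary 1.** *Fix $0<\alpha<1$. Let $m_\alpha(n)$ be the least $m$ such that every SVVIP in $\mathbb R^n$ with $m$ criteria satisfying the assumptions of Section 1 has a decision with $\operatorname{VaR}_\alpha(g(x,\cdot))=0$. Then, as $n\to\infty$,*
$$m_\alpha(n)=n\ln n+O_\alpha(n\ln\ln n).\tag{34}$$
*Moreover, if $\ell\ge C$ and all $\|F_j\|\le M$, then*
$$\inf_{x\in X}\operatorname{CVaR}_\alpha(g(x,\cdot))\le\frac{M^2d\,\ell^4e^{-\ell}}{2(1-\alpha)}.\tag{35}$$

*Proof.* The number $m_\alpha(n)$ is the least $m$ with $p(n,m)\ge\alpha$. By (33), it is at least $n\ln d-n\ln\ln(1/\alpha)$. For $m=\lceil d(\ln d+5\ln\ln d)\rceil$, the lower bound in (16) tends to one. This proves (34). Inequality (35) follows from (8) and (16). ∎

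## 7. Conclusions

We have studied how reliably one decision can solve an SVVIP with independent continuous criteria on a compact convex set. The threshold is $n\ln n+O(n\ln\ln n)$ criteria. For $m\ge C(n+1)^3\ln(n+1)$, the optimal guarantee is exactly the coupon collector probability $c(n,m)$. In that range, allowing nonlinear, nonmonotone or differently distributed criteria does not lower the guarantee at all. Whether $p(n,m)=c(n,m)$ for every $m\ge n+1$ is left open. The proofs establish existence and do not provide an efficient algorithm for finding the decision.
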